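\documentclass[12pt]{iopart}
\usepackage{amssymb}

\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\erf}{\textrm{erf}}
\newcommand{\chiR}{\chi_{\rm R}}
\newcommand{\teta}{\tilde{\eta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title[A counting solution of the strategy frequency problem]{A counting solution of the strategy frequency problem in batch minority games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The equations for ergodic stationary states of batch minority games with $S$ strategies per agent close only once it is known how often the effective agent plays each strategy. Shayeghi and Coolen found these frequencies by solving a system of inequalities for the set of strategies in use. Starting from the same effective process and stationarity assumptions, we prove their result by counting: each strategy has an explicit quota, and a strategy that runs too far ahead of its quota is not played. The argument covers all $S$, with absent, additive or multiplicative decision noise, and it shows that the frequencies exist, which had been assumed. For absent or additive noise we obtain the closed order parameter equations, and show that they have one transition point, where the average of a single threshold vanishes. An independent appendix uses a random matrix theorem of Oymak and Tropp to confirm the predictability, and above the transition the frequency distribution, in the $N$-agent game with absent or additive noise, when $t\to\infty$ before $N\to\infty$.
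\end{abstract}

\section{Introduction}

Minority games (MG) \cite{ChalZhan97} describe adaptive agents who trade in a market and gain by acting against the majority. They have a transition between an ergodic phase, in which the market is partly predictable, and a nonergodic phase, in which it is not \cite{MGbook1,MGbook2}. With $S=2$ strategies per agent, the ergodic phase of the batch game is solved by dividing the agents into those who settle on one strategy and those who keep switching \cite{HeimelCoolen01}. For $S>2$ an agent may use any subset of his strategies, at unequal rates, and early treatments had to take information on these rates from simulations \cite{MarsChalZecc00}.

This strategy frequency problem was solved by Shayeghi and Coolen \cite{SC}. They average the dynamics of an effective agent over time, assuming that frequencies and valuation growth rates exist. The unknown set of strategies in use must then satisfy three families of inequalities, which they solve by ordering the strategies, checking a candidate through a recursion, and excluding all other candidates. De Martino, P\'erez Castillo and Sherrington \cite{DPS} gave a simpler route from the time-averaged equations to the frequency statistics: for each possible set of strategies they change variables from noise to frequencies, calculate a Jacobian, and then sum over the sets. The time-averaged equations are also the optimality conditions for Euclidean projection onto a simplex, whose solution by a threshold is classical \cite{HWC}; see \cite{WangCarreira} for a short proof with Lagrange multipliers and a three-case check of the ordering rule.

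Here we do not solve the time-averaged equations. We write down a quota for each strategy and show, in two short steps, that the agent keeps to it. This gives existence, uniqueness and the values of the frequencies at once, with no unknown set to determine. Both ingredients have precedents. Bounding the lead of a greedily chosen candidate over its quota is standard in the chairman assignment problem \cite{Tijdeman,Coppersmith,Conze}, where the quotas are given in advance. The subset averages from which we build our quotas are known lower bounds on the projection threshold \cite{Condat}. Our observation is that the same averages bound the agent's best valuation at every time, which is all that the greedy argument needs.

Sections \ref{sec:defs} and \ref{sec:problem} define the model and state the problem. As in \cite{SC,DPS}, it concerns the effective agent in an ergodic stationary state; we take this as the setting, and do not repeat the formal generating functional calculation that leads to it. Section \ref{sec:solution} contains the proof. Section \ref{sec:static} derives the selection statistics, the closed equations and the transition point, and section \ref{sec:S2} checks these for $S=2$. Multiplicative noise is treated in \ref{app:mult}. Finally, \ref{app:N}, on which nothing else depends, returns to the $N$-agent game.

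\section{Definitions}
\label{sec:defs}

There are $N$ agents and $p=\alpha N$ values of the external information. Agent $i$ has $S\geq 2$ strategies, whose entries $R^{ia}_\mu=\pm1$ are independent and unbiased. In the batch MG with fake history, the strategy valuations and the overall bids obey
\be
v_{ia}(t+1)=v_{ia}(t)-\frac{\teta}{\sqrt{N}}\sum_{\mu=1}^p A_\mu(t)R_\mu^{ia},
\qquad
A_\mu(t)=\frac{1}{\sqrt{N}}\sum_{j=1}^N R_\mu^{ja_j(t)}
\label{eq:game}
\ee
with learning rate $\teta>0$. The active strategy $a_i(t)$ maximizes $v_{ia}(t)+Tz_{ia}(t)$ over $a$, with ties broken arbitrarily. The $z_{ia}(t)$ are independent, with mean zero and variance one, and $T\geq0$ is the level of this additive decision noise.

For time-translation invariant states, generating functional analysis replaces (\ref{eq:game}) by the effective agent process
\be
v_a(t+1)=v_a(t)+\theta_a-\alpha\sum_{s=0}^t R(t-s)\,\delta_{a,a(s)}+\sqrt{\alpha}\,\eta_a(t)
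\label{eq:effective}
\ee
in which $a(t)$ maximizes $v_a(t)+Tz_a(t)$. Here $R$ is a retarded self-interaction and $\eta_a$ is a coloured Gaussian noise, independent of the decision noise. The constant fields $\theta_a$ only serve to define the response, and are otherwise zero. We write
\be
n_a(t)=\sum_{s=0}^{t-1}\delta_{a,a(s)}
\ee
for the number of times that strategy $a$ is played before time $t$, so that $\sum_a n_a(t)=t$. Averages over the process are written $\bra\ldots\ket$, the standard Gaussian measure on $\mathbb{R}^S$ is $D\bx$, and $y_+=\max(y,0)$.

\section{Ergodic stationary states: statement of the problem}
\label{sec:problem}

An ergodic stationary state has a persistent correlation $c>0$ and a finite susceptibility $\chi$. These fix the persistent parts of the self-interaction and, almost surely, of the noise:
\be
\sum_{t\geq0}R(t)=\chiR=\frac{\teta}{1+\teta\chi}>0,
\qquad
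\lim_{t\to\infty}\frac1t\sum_{s<t}\eta_a(s)=\chiR\sqrt{c}\,x_a
\label{eq:ergodic}
\ee
where $\bx=(x_1,\ldots,x_S)$ has distribution $D\bx$. These are the assumptions of \cite{SC}, where the sign of $\chiR$ is used tacitly. The order parameters must satisfy the self-consistency conditions
\be
c=\lim_{t\to\infty}\sum_a\frac{\bra n_a(t)^2\ket}{t^2},
\qquad
\chi=\sum_a\frac{\partial}{\partial\theta_a}\lim_{t\to\infty}\frac{\bra n_a(t)\ket}{t}\Big|_{\theta=0}
\label{eq:selfcons}
\ee
The strategy frequency problem is to find $\lim_{t\to\infty}n_a(t)/t$ as a function of $\bx$.\footnote{In \cite{SC} each term $\delta_{a,a(s)}$ is first averaged over the decision noise at time $s$. The limit is almost surely the same, by the law of large numbers for bounded martingale differences.} We do not assume that this limit exists.

Put $u=\sqrt{\alpha/c}$ and $\kappa=\chiR\sqrt{\alpha c}$, and sum (\ref{eq:effective}) over the first $t$ steps. The self-interaction contributes $-\alpha\chiR n_a(t)$, with an error of at most $\alpha\sum_{k<t}|\sum_{j>k}R(j)|$. This error is $o(t)$, since the tails of a convergent series tend to zero. Hence
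\be
v_a(t)=\kappa\,w_a(t)+o(t),\qquad w_a(t)=t\,x_a-u\,n_a(t)
\label{eq:summed}
\ee
Also $z_a(t)=o(t)$ almost surely, by Chebyshev's inequality and the Borel--Cantelli lemma. So the active strategy maximizes $w_a(t)$ up to $o(t)$:
\be
w_{a(t)}(t)\geq\max_b w_b(t)-u\,\varepsilon(t),\qquad 0\leq\varepsilon(t)=o(t)
\label{eq:greedy}
\ee
Upon replacing $\varepsilon(t)$ by $\max_{s\leq t}\varepsilon(s)$, we may take it to be nondecreasing.

\section{Solution by counting}
\label{sec:solution}

We define a threshold and a quota for each strategy by
\be
\tau=\max_{\emptyset\neq J\subseteq\{1,\ldots,S\}}\frac{1}{|J|}\Big(\sum_{b\in J}x_b-u\Big),
\qquad
f_a=\frac{(x_a-\tau)_+}{u}
\label{eq:quota}
\ee
and call $d_a(t)=n_a(t)-tf_a$ the lead of strategy $a$. The proof has two steps.
\begin{itemize}
\item
{\em No strategy gets far ahead.} Let $J$ attain the maximum in (\ref{eq:quota}). Its members have together been played at most $t$ times, so the average of $w_b(t)$ over $J$ is at least $t\tau$. If $a$ is played at time $t$, then (\ref{eq:greedy}) gives
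\[
t\,x_a-u\,n_a(t)\geq t\tau-u\,\varepsilon(t),\qquad\mbox{and so}\qquad d_a(t)\leq\varepsilon(t)
\]
A lead starts at zero, grows only when its strategy is played, and then grows by at most one. Therefore $d_a(t)\leq1+\varepsilon(t)$ for all $a$ and $t$.
\item
{\em No strategy falls far behind.} The set $\Lambda=\{a:\,x_a\geq\tau\}$ is not empty, as $\tau<\max_a x_a$. Choosing $J=\Lambda$ in (\ref{eq:quota}) gives $\sum_{a\in\Lambda}(x_a-\tau)\leq u$. This says that $\sum_a f_a\leq1$, so $\sum_a d_a(t)\geq0$. By the first step, $d_a(t)\geq-(S-1)[1+\varepsilon(t)]$.
\end{itemize}
All leads are thus $o(t)$, so $n_a(t)/t\to f_a$, and the problem is solved.

It remains to read off the answer in the form given in \cite{SC}. By (\ref{eq:summed}), $v_a(t)/t\to\kappa\min(x_a,\tau)$, so $\Lambda$ is the set of fastest growing valuations. The $f_a$, being frequencies, sum to one, so $\sum_b(x_b-\tau)_+=u$. The function $y\mapsto\sum_b(x_b-y)_+$ decreases strictly until it reaches zero, whence
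\be
a\in\Lambda\quad\Longleftrightarrow\quad\sum_b(x_b-x_a)_+\leq u
\label{eq:test}
\ee
If $x_a$ is the $(k+1)$-th largest component, this sum is the total of the $k$ largest components minus $kx_a$. We can summarize as follows.

\vspace*{3mm}\noindent
{\bf Theorem.} {\em Suppose that the effective process (\ref{eq:effective}), with $\theta=0$, satisfies (\ref{eq:ergodic}). Then for every $S$, every $T\geq0$ and all initial valuations, almost surely the frequencies $f_a=\lim_t n_a(t)/t$ and growth rates $\overline{v}_a=\lim_t v_a(t)/t$ exist and are given by
\begin{eqnarray}
a\notin\Lambda:&~~~f_a=0,&~~~\overline{v}_a=\kappa x_a
\label{eq:sol1}\\
a\in\Lambda:&~~~f_a=\frac1\ell+\frac1u\Big(x_a-\frac1\ell\sum_{b\in\Lambda}x_b\Big),&~~~\overline{v}_a=\frac{\kappa}{\ell}\Big(\sum_{b\in\Lambda}x_b-u\Big)
\label{eq:sol2}
\end{eqnarray}
Here $\Lambda=\{\pi(1),\ldots,\pi(\ell)\}$, where $x_{\pi(1)}\geq\ldots\geq x_{\pi(S)}$, and $\ell$ is the smallest $k<S$ with
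\be
x_{\pi(k+1)}<\frac1k\sum_{m=1}^k x_{\pi(m)}-\frac uk
\label{eq:rule}
\ee
or $\ell=S$ if there is no such $k$.}
\vspace*{3mm}

The time-averaged equations of \cite{SC} have no other solution. They ask for a probability vector $\vf^\prime$ supported where $x_a-uf^\prime_a$ takes its largest value $\tau^\prime$. This forces $uf_a^\prime=(x_a-\tau^\prime)_+$, and then $\tau^\prime=\tau$ by the monotonicity just used.

\section{Order parameters and phase transition for arbitrary $S$}
\label{sec:static}

Every stationary average of a function of the frequencies is now a Gaussian integral over (\ref{eq:quota}). To display it in the ordered form of \cite{SC}, put $U_k=\sum_{m\leq k}(x_m-x_k)$ and $U_{S+1}=\infty$. For any permutation invariant $\Phi$, the test (\ref{eq:test}) gives
\be
\int\!D\bx~\Phi(\bx,\vf)=S!\sum_{\ell=1}^S\int_{x_1>\ldots>x_S}\!\!D\bx~{\bf 1}[U_\ell\leq u<U_{\ell+1}]~\Phi(\bx,\vf)
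\label{eq:averages}
\ee
where in the $\ell$-th term $\vf$ is given by (\ref{eq:sol1},\ref{eq:sol2}) with $\Lambda=\{1,\ldots,\ell\}$. An equality $x_a=\tau$ confines $\bx$ to finitely many hyperplanes, so almost surely all members of $\Lambda$ have positive frequency. The probability $\phi_\ell$ of using exactly $\ell$ strategies is therefore the $\ell$-th term of (\ref{eq:averages}) for $\Phi=1$. The frequency distribution $\varrho(f)$ is obtained for $\Phi=S^{-1}\sum_a\delta(f-f_a)$.

We turn to (\ref{eq:selfcons}), where limits and averages may be exchanged since $0\leq n_a(t)/t\leq1$. A field $\theta_a$ changes (\ref{eq:summed}) only by adding $\theta_a/\kappa$ to $x_a$. Moving this shift into the Gaussian density before differentiating, we find
\be
c=\int\!D\bx\sum_a f_a^2,\qquad \kappa\chi=\int\!D\bx\sum_a x_af_a
\label{eq:closed}
\ee
Written out with (\ref{eq:averages}), these are the closed equations of \cite{SC}. They are easier to analyse if we keep the threshold. By (\ref{eq:quota}),
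\be
x_a\leq\tau+uf_a,\qquad\mbox{with equality whenever }f_a>0
\label{eq:key}
\ee
and hence $\sum_a x_af_a=\tau+u\sum_a f_a^2$. Let us define
\be
Q(u)=\int\!D\bx\sum_a(x_a-\tau)_+^2,\qquad h(u)=-\int\!D\bx~\tau
\ee
Then (\ref{eq:closed}) reads $u^2c=Q(u)$ and $\kappa\chi=uc-h(u)$. Since $u^2c=\alpha$, $\kappa=\chiR uc$ and $1-\chiR\chi=(1+\teta\chi)^{-1}$, the static theory becomes
\be
\alpha=Q(u),\qquad c=\frac{\alpha}{u^2},\qquad\frac{1}{1+\teta\chi}=\frac{u\,h(u)}{\alpha}
\label{eq:final}
\ee
The predictability of the effective theory, $H=c/(1+\teta\chi)^2$, is simply $h(u)^2/\alpha$.

As a function of $u$, the threshold is a maximum of straight lines with slopes in $[-1,-1/S]$, and it equals $\max_a x_a$ at $u=0$. So $Q$ and $h$ are continuous, strictly increasing and unbounded, with $Q(0)=0$ and $h(0)=-\int\!D\bx\,\max_a x_a<0$. Each $\alpha>0$ thus determines one value of $u$, and $h$ has one zero $u_c$. We conclude that the closed equations have a solution with $0<\chiR<\infty$ precisely when $\alpha>\alpha_c(S)$, where
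\be
\alpha_c(S)=Q(u_c),\qquad h(u_c)=0
\label{eq:transition}
\ee
This solution is unique, and $\chi$ diverges as $\alpha$ decreases to $\alpha_c(S)$.

\section{Application to MGs with $S=2$}
\label{sec:S2}

For two strategies, (\ref{eq:quota}) gives $2\tau=x_1+x_2-u+(|x_1-x_2|-u)_+$. With $y=u/2$, one Gaussian integration yields
\be
h(u)=y\,[2-\erf(y)]-\frac{\rme^{-y^2}}{\sqrt{\pi}}
\ee
The condition $h=0$ is the transition condition of \cite{HeimelCoolen01}. Its root is $y\approx0.3085$, at which (\ref{eq:transition}) gives the known value $\alpha_c(2)\approx0.337$.

\section{Discussion}

In an ergodic stationary state, each strategy of the effective agent earns $x_a$ per round and pays $u$ whenever it is used, and the agent picks a strategy with nearly the highest balance. Counting how often this can happen yields the frequencies. The set of strategies in use, whose determination is the main labour in \cite{SC}, is read off afterwards from (\ref{eq:test}). Initial conditions, additive decision noise and the short-time behaviour of $R$ and $\eta$ all enter through $\varepsilon(t)$ alone, which explains why none of them affects the frequencies.

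We have not shown that the full dynamical order parameter equations possess a time-translation invariant solution; this is an assumption here, as in \cite{SC,DPS}. \ref{app:N} shows that for the predictability and the frequency distribution one can do without both this assumption and the effective agent, at the price of citing a substantial random matrix theorem. The volatility depends on the order in which strategies are played, and is not determined by our argument.

\section*{References}

\appendix

\section{Multiplicative decision noise}
\label{app:mult}

Suppose that in each round, independently, the effective agent maximizes $v_a(t)$ with probability $\lambda\in(0,1]$, and otherwise plays a uniformly random strategy. We again assume (\ref{eq:ergodic}), so (\ref{eq:summed}) still holds. Let $t_0<t_1<\ldots$ be the maximizing rounds, and let $n^\prime_a(k)$ count the uses of $a$ in the first $k$ of them. By the strong law of large numbers, $t_k=k/\lambda+o(k)$ and $n_a(t_k)=n^\prime_a(k)+(1-\lambda)t_k/S+o(k)$. Hence
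\be
\lambda\,v_a(t_k)/\kappa=k\,x_a-\lambda u\,n^\prime_a(k)-(1-\lambda)uk/S+o(k)
\ee
The third term does not depend on $a$, so the maximizing rounds obey (\ref{eq:greedy}) with $\lambda u$ in place of $u$. Section \ref{sec:solution} applies to them, and gives almost surely
\be
\lim_{t\to\infty}\frac{n_a(t)}{t}=\frac{1-\lambda}{S}+\frac{(x_a-\tau_\lambda)_+}{u}
\ee
where $\tau_\lambda$ is the threshold (\ref{eq:quota}) at $\lambda u$. The rule (\ref{eq:rule}) holds with the same replacement. This is the solution proposed in appendix D of \cite{SC}, where uniqueness was left open. We see that no other frequencies can occur.

\section{The $N$-agent game}
\label{app:N}

Here we work directly with (\ref{eq:game}), for any $T\geq0$ and any initial valuations. We let $t\to\infty$ first, and then $N\to\infty$ with $p/N\to\alpha$. Throughout, $u$ solves $Q(u)=\alpha$ and $h=h(u)$. Let $M$ be the $p\times NS$ matrix of entries $R_\mu^{ia}$, and let $K\subset\mathbb{R}^{NS}$ be the product of the $N$ probability simplices. Every $\bg=(\bg_1,\ldots,\bg_N)\in K$ has component sum $N$, and $\sqrt{N/S}\leq|\bg|\leq\sqrt{N}$. For nonempty compact $B\subseteq K$ we put
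\be
m(B)=\frac1N\min_{\bg\in B}|M\bg|,\qquad
E(B)=\frac1N\int\!D\bX~\min_{\bg\in B}\big(\sqrt{p}\,|\bg|-\bX\cdot\bg\big)
\ee
with $\bX=(\bx_1,\ldots,\bx_N)$ a standard Gaussian vector in $\mathbb{R}^{NS}$. We use Theorem II of Oymak and Tropp \cite{OT}, applied to the subset $B/\sqrt{N}$ of the unit ball, in the following form.
\begin{quote}
Let $B=B_N$ be nonrandom, with $\liminf_N E(B)>0$, and let $\delta>0$. With probability tending to one, $m(B)\geq(1-\delta)E(B)$. If the sets $B$ are convex, then with probability tending to one also $m(B)\leq(1+\delta)E(B)$.
\end{quote}
The argument has three steps. The first makes precise, for the batch game, the principle that the agents minimize predictability \cite{MarsChalZecc00}, by an estimate familiar from herding and conditional gradient methods \cite{Bach}. The other two follow the usual way of locating a minimizer by Gaussian comparison \cite{Gordon,TOH}.
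\begin{itemize}
\item
{\em Long times.} Fix $M$. Let $\ve(t)\in K$ have components $\delta_{a,a_i(t)}$, and let $\bn(t)=\sum_{s<t}\ve(s)$, so that $\bv(t)=\bv(0)-(\teta/N)M^\dag M\bn(t)$. Let $\bq$ be the point of the convex set $MK$ nearest to the origin. Since $\ve(t)$ maximizes $\bg\cdot[\bv(t)+T\bz(t)]$ over $K$, and $\bz(t)=o(t)$ almost surely, we have
\[
[M\ve(t)-\bq]\cdot M\bn(t)\leq o(t),\qquad[M\ve(t)-\bq]\cdot\bq\geq0
\]
the second inequality by the choice of $\bq$. The vector $\by(t)=M\bn(t)-t\bq$ has the bounded increments $M\ve(t)-\bq$, so $|\by(t+1)|^2\leq|\by(t)|^2+o(t)$, and $\by(t)=o(t)$. The time averages $\overline{A}_\mu$ of the bids therefore exist, and equal $q_\mu/\sqrt{N}$. Moreover, every accumulation point of $\bn(t)/t$ minimizes $|M\bg|$ over $K$, and
\[
H_N:=\frac1p\sum_\mu\overline{A}_\mu^{\,2}=\frac Np\,m(K)^2
\]
\item
{\em The minimum.} Let $\bF=(\vf(\bx_1),\ldots,\vf(\bx_N))\in K$ consist of the quotas (\ref{eq:quota}). By (\ref{eq:key}), $\bX\cdot\bg\leq\sum_i\tau(\bx_i)+u\bF\cdot\bg$ on $K$, with equality at $\bg=\bF$. The law of large numbers gives $\sum_i\tau(\bx_i)=-Nh+o(N)$ and $u|\bF|=\sqrt{p}+o(\sqrt{N})$, with errors measured in mean absolute value. In the same sense, and uniformly on $K$,
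\be
\sqrt{p}\,|\bg|-\bX\cdot\bg\geq Nh+u\big(|\bF||\bg|-\bF\cdot\bg\big)+o(N)
\label{eq:lower}
\ee
with equality at $\bg=\bF$. The bracket is nonnegative and vanishes at $\bF$, so $E(K)\to h$. For $\alpha>\alpha_c$ we have $h>0$, and hence $m(K)\to h$ in probability. Adding rows to $M$ cannot decrease $m(K)$, and $h\to0$ as $\alpha\downarrow\alpha_c$, so $m(K)\to0$ in probability for $\alpha\leq\alpha_c$.
\item
{\em The minimizers.} Let $\alpha>\alpha_c$. For $\bg\in K$ write $\bg=\gamma\bF+\vr$ with $\vr\cdot\bF=0$. Summing components gives $N|1-\gamma|\leq\sqrt{NS}\,|\vr|$, so $|\bg-\bF|\leq2\sqrt{S}\,|\vr|$. Consequently
\be
|\bF||\bg|-\bF\cdot\bg=\frac{|\bF|^2|\vr|^2}{|\bF||\bg|+\bF\cdot\bg}\geq\frac{|\vr|^2}{2\sqrt{S}}\geq\frac{|\bg-\bF|^2}{8S^{3/2}}
\label{eq:stable}
\ee
Let $\psi$ be a function on the simplex with Lipschitz constant one, and let $B$ be the set of $\bg\in K$ for which $N^{-1}\sum_i\psi(\bg_i)$ differs from $\int\!D\bx\,\psi(\vf(\bx))$ by at least $\delta>0$. We need only consider those $N$ for which $B$ is not empty. By the law of large numbers for $\bF$, with probability tending to one all $\bg\in B$ have $|\bg-\bF|\geq\delta\sqrt{N}/2$. Then (\ref{eq:lower},\ref{eq:stable}) give $\liminf_N E(B)\geq h+u\delta^2/(32S^{3/2})$. So with probability tending to one $m(B)>m(K)$, and $B$ contains no minimizer.
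\end{itemize}
We conclude that $H_N$ converges in probability to $h(u)^2/\alpha$ for $\alpha>\alpha_c(S)$, and to zero for $\alpha\leq\alpha_c(S)$. For $\alpha>\alpha_c(S)$ and every Lipschitz function $\psi$, we also have
\be
\frac1N\sum_i\psi(\bg_i)\to\int\!D\bx~\psi(\vf(\bx))
\ee
in probability, uniformly over the accumulation points $\bg$ of the agents' frequencies $\bn(t)/t$. This is weak convergence. It identifies the $\phi_\ell$ as weights in the limiting distribution, but does not distinguish at finite $N$ between a zero frequency and a very small one.

\begin{thebibliography}{99}

\bibitem{ChalZhan97} Challet D and Zhang Y-C 1997 {\em Physica} A {\bf 246} 407

\bibitem{MGbook1} Challet D, Marsili M and Zhang Y-C 2005 {\em Minority Games} (Oxford: Oxford University Press)

\bibitem{MGbook2} Coolen A C C 2005 {\em The Mathematical Theory of Minority Games} (Oxford: Oxford University Press)

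\bibitem{HeimelCoolen01} Heimel J A F and Coolen A C C 2001 {\em Phys. Rev.} E {\bf 63} 056121

\bibitem{MarsChalZecc00} Marsili M, Challet D and Zecchina R 2000 {\em Physica} A {\bf 280} 522

\bibitem{SC} Shayeghi N and Coolen A C C 2006 Generating functional analysis of batch minority games with arbitrary strategy numbers, arXiv:cond-mat/0606448

\bibitem{DPS} De Martino A, P\'erez Castillo I and Sherrington D 2006 On the strategy frequency problem in batch Minority Games, arXiv:physics/0611188

\bibitem{HWC} Held M, Wolfe P and Crowder H P 1974 Validation of subgradient optimization {\em Math. Program.} {\bf 6} 62

\bibitem{WangCarreira} Wang W and Carreira-Perpi\~n\'an M \'A 2013 Projection onto the probability simplex: an efficient algorithm with a simple proof, and an application, arXiv:1309.1541

\bibitem{Tijdeman} Tijdeman R 1980 The chairman assignment problem {\em Discrete Math.} {\bf 32} 323

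\bibitem{Coppersmith} Coppersmith D, Nowicki T, Paleologo G, Tresser C and Wu C W 2011 The optimality of the online greedy algorithm in carpool and chairman assignment problems {\em ACM Trans. Algorithms} {\bf 7} 37

\bibitem{Conze} Conze J-P, Janson S and \"Oberg A 2026 Frege's election method: discrepancy, invariant polygons and Farey geometry, arXiv:2611.13996

\bibitem{Condat} Condat L 2016 Fast projection onto the simplex and the $\ell_1$ ball {\em Math. Program.} {\bf 158} 575

\bibitem{OT} Oymak S and Tropp J A 2018 Universality laws for randomized dimension reduction, with applications {\em Inf. Inference} {\bf 7} 337 (arXiv:1511.09433)

\bibitem{Bach} Bach F, Lacoste-Julien S and Obozinski G 2012 On the equivalence between herding and conditional gradient algorithms, arXiv:1203.4523

\bibitem{Gordon} Gordon Y 1985 Some inequalities for Gaussian processes and applications {\em Israel J. Math.} {\bf 50} 265

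\bibitem{TOH} Thrampoulidis C, Oymak S and Hassibi B 2015 Regularized linear regression: a precise analysis of the estimation error {\em Proc. 28th Conf. on Learning Theory} p 1683

\end{thebibliography}

\end{document}
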